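\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ens}{\mathsf{OE}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\hF}{\widehat F}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[What the Airy limit determines]{Expected Euler characteristic method for the largest eigenvalue:\\ What the Airy limit determines}
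\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the classical real symmetric random matrices, Kuriki showed that the expected Euler characteristic (EEC) approximation to the tail of the largest eigenvalue tends to $\frac12\int_s^\infty\Ai$. This limit misses the Tracy--Widom tail by a relative error $\Delta_1(s)$ of order $s^{-9/4}e^{-\frac23s^{3/2}}$. We determine how far one can improve on this from the EEC alone, when the weight function is arbitrary and may depend on the matrix size.

For every half-line $[s_0,\infty)$ we construct real symmetric matrices of finite size whose EEC is exactly the Airy expression there. If the EEC is only known to converge uniformly on one such half-line, the smallest worst-case relative error is asymptotic to $\frac12|\Delta_1(s)|$ as $s\to\infty$. The analogous lower bound holds for Hermitian matrices. If, in the real case, the EEC converges uniformly on every such half-line, the possible limit laws of the largest eigenvalue are exactly those of $\max(\xi,b)$. Here $\xi$ is a Tracy--Widom variable, and $b$ is $-\infty$ or a root of $\int_b^\infty\Ai=1$.
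\end{abstract}

\maketitle

\section{Introduction}

By a weight we mean a measurable function $w\ge0$ on $\R$, not almost everywhere zero, all of whose moments are finite. We write $A\sim\Ens_n(w)$ if $A$ is an orthogonally invariant $n\times n$ real symmetric random matrix whose eigenvalues have density proportional to
\begin{equation}\label{pdf}
 |V(\lambda)|\prod_{i=1}^n w(\lambda_i),\qquad V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).
\end{equation}
Centering and scaling constants can be absorbed into $w$, and we always do so.

Let $N_x$ be the number of eigenvalues above $x$. The set $M_x\subset\mathbb{RP}^{n-1}$ on which the Rayleigh quotient of $A$ is at least $x$ has Euler characteristic $\1(N_x\text{ is odd})$ almost surely \cite{KT}. The expected Euler characteristic (EEC) method thus replaces the $p$-value
\[
 F_A(x)=\Pr(\lambda_{\max}(A)>x)\qquad\text{by}\qquad \hF_A(x)=\E[\chi(M_x)]=\Pr(N_x\text{ is odd}).
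\]

Kuriki \cite{Kur} evaluated $\hF_A$ for every weight by means of skew-orthogonal polynomials. For the Gaussian (GOE), Wishart and multivariate beta matrices under edge scaling, he proved that $\hF_A(s)$ tends to
\[
 \hF_1(s)=\frac12\int_s^\infty\Ai(x)\,\dd x\sim\frac{1}{4\sqrt\pi}\,s^{-3/4}e^{-\frac23s^{3/2}}\quad(s\to\infty).
\]
For the same matrices $F_A$ tends to the Tracy--Widom tail $F_{\TW_1}$ \cite{TW96}, and \cite[Theorem 5.4]{Kur} gives
\begin{equation}\label{Delta}
 \Delta_1(s)=\frac{\hF_1(s)-F_{\TW_1}(s)}{F_{\TW_1}(s)}
 \sim-\frac{s^{-9/4}e^{-\frac23s^{3/2}}}{32\sqrt\pi}\sim-\frac18\,s^{-3/2}\hF_1(s).
\end{equation}

The error (\ref{Delta}) is that of using the EEC as it stands. The whole EEC curve may hold more information, which a better formula could extract. In this paper we determine how much it holds. The answer depends on where the curve is known.

Suppose first that the EEC converges uniformly to $\hF_1$ on one half-line $[s_0,\infty)$. However negative $s_0$ is, the error (\ref{Delta}) can be halved, and no approximation does asymptotically better for all such matrices (Theorem \ref{thm:minimax}). The lower bound comes from matrices of finite size whose EEC equals $\hF_1$ on the half-line (Theorem \ref{thm:finite}). To construct them we characterize the functions that occur as EEC curves (Theorem \ref{thm:curves}).

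Suppose next that the convergence is uniform on every half-line $[s_0,\infty)$. Then $F_A(s)\to F_{\TW_1}(s)$ for all $s>b_1\approx-1.38$, where $b_1$ is the largest root of $\hF_1=1/2$. An example shows that this can fail at every $s<b_1$, and we find all the possible limit laws (Theorem \ref{thm:laws}).

Edge universality for (\ref{pdf}) is known for polynomial and for regular analytic potentials $-\log w$; see, for example, \cite{DG,Shc}. The earlier result closest to Theorem \ref{thm:laws} is due to Levin and Lubinsky \cite{LL}. For Hermitian ensembles, under hypotheses on the equilibrium measures, they showed that edge universality is equivalent to ratio asymptotics of Christoffel functions. Other criteria characterize the limit by its dynamics \cite{HZ} or by a hierarchy of loop equations \cite{BH}. Our hypothesis concerns only the parity of $N_x$ and imposes no regularity on the weights. It allows arbitrarily many eigenvalues to collect at single points, and the main work is to show that they do not disturb the others.

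Section \ref{sec:curves} describes the EEC curves and gives the examples. Sections \ref{sec:half} and \ref{sec:whole} treat one half-line and all half-lines, respectively. The proofs are collected in Section \ref{sec:proofs}.

\section{Curves that occur as expected Euler characteristics}\label{sec:curves}

\subsection{A characterization}

For $A\sim\Ens_n(w)$, let
\[
 S_A(x)=1-2\hF_A(x)=\E[\sgn\det(xI-A)].
\]
Let $P(x)=\E[\det(xI-B)]$, $B\sim\Ens_{n-1}(w)$. This is the polynomial $\widehat\varphi_{n-1}$ of \cite{Kur}, and \cite[Theorem 3.8]{Kur} states that
\begin{equation}\label{deriv}
 S_A'=2Pw/\gamma_{n-1}
\end{equation}
for a constant $\gamma_{n-1}>0$.

\begin{lemma}\label{lem:zeros}
We have $\int fS_Aw\,\dd x=0$ for every polynomial $f$ of degree less than $n$. The polynomial $P$ has $n-1$ real zeros $z_1>\dots>z_{n-1}$, and $(-1)^jS_A(z_j)>0$.
\end{lemma}

For a bounded, locally absolutely continuous $U$ such that $U'(x)/(x-z)$ is integrable, put
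\begin{equation}\label{L}
 \cL U(z)=\int_\R\frac{U'(x)}{x-z}\,\dd x=\int_\R\frac{U(x)-U(z)}{(x-z)^2}\,\dd x .
\end{equation}
The second equality is an integration by parts.

\begin{theorem}\label{thm:curves}
Let $S$ be absolutely continuous, with $S(\infty)=1$ and $S(-\infty)=(-1)^n$. Then $S=S_A$ for some weight $w$ and $A\sim\Ens_n(w)$ if and only if there are $z_1>\dots>z_{n-1}$ such that $S'(x)/\prod_j(x-z_j)$ is a weight and
\begin{equation}\label{balance}
 \cL(S^2)(z_j)=0,\qquad 1\le j\le n-1 .
\end{equation}
In that case one can take $w=S'/\prod_j(x-z_j)$. If $S=S_A$, the zeros of $P$ satisfy these conditions.
\end{theorem}

\subsection{Finite matrices with the Airy curve}

Let $S_\infty=1-2\hF_1$, so that $S_\infty'=\Ai$. Let $a_1>a_2>\cdots$ be the zeros of $\Ai$.

\begin{lemma}\label{lem:airy}
For the edge-scaled GOE, $S_A\to S_\infty$ uniformly on every $[s_0,\infty)$. Moreover, $|S_\infty|\le1$, $\cL(S_\infty^2)(a_j)=0$ and $(-1)^jS_\infty(a_j)>0$ for all $j$.
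\end{lemma}

The zeros $b_j$ of $S_\infty$, which are the roots of $\int_b^\infty\Ai=1$, therefore satisfy $b_1>a_1>b_2>a_2>\cdots$. Numerically, $b_1\approx-1.38$.

\begin{theorem}\label{thm:finite}
For every $s_0\in\R$ and all sufficiently large $n$, there is a weight $w$ such that $A\sim\Ens_n(w)$ satisfies
\[
 \hF_A(s)=\frac12\int_s^\infty\Ai(x)\,\dd x\qquad\text{for all }s\ge s_0 .
\]
On $[s_0,\infty)$ this weight is $\Ai(x)/\prod_{j<n}(x-a_j)$.
\end{theorem}

The next lemma enlarges a matrix by one almost deterministic eigenvalue. We say that this eigenvalue is frozen at $c$.

\begin{lemma}\label{lem:freeze}
Let $A\sim\Ens_n(w)$, $c\in\R$ and $\eps>0$. There is a weight $\tilde w$ such that the spectrum of $\Ens_{n+1}(\tilde w)$ is within total variation distance $\eps$ of the spectrum of $A$ together with an independent random point of $(c-\eps,c+\eps)$.
\end{lemma}

\section{Optimal accuracy when the limit is known on one half-line}\label{sec:half}

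\subsection{Real symmetric case}

Let $\mathcal F_1(s_0)$ be the set of functions $F$ on $[s_0,\infty)$ for which there are $A_k\sim\Ens_{n_k}(w_k)$, $n_k\to\infty$, with $\hF_{A_k}\to\hF_1$ uniformly and $F_{A_k}\to F$ pointwise on $[s_0,\infty)$. An approximation to $F(s)$ that is computed from the limiting EEC on $[s_0,\infty)$ takes the same value for all these $F$. The best worst-case relative error is therefore
\[
 R_1(s)=\inf_{p\in\R}\ \sup_{F\in\mathcal F_1(s_0)}\frac{|p-F(s)|}{F(s)} .
\]

\begin{theorem}\label{thm:minimax}
For every fixed $s_0$, as $s\to\infty$,
\[
 R_1(s)\sim\frac12|\Delta_1(s)|\sim\frac{1}{64\sqrt\pi}\,s^{-9/4}e^{-\frac23s^{3/2}} .
\]
The choice $p=\hF_1(s)+\frac1{16}s^{-3/2}\hF_1(s)^2$ is asymptotically optimal.
\end{theorem}

The proof identifies the two extreme cases. To first order, the matrices of Theorem \ref{thm:finite} make $F(s)-\hF_1(s)$ as small as possible, and the Tracy--Widom law makes it as large as possible. The latter fact rests on the following inequality.

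\begin{lemma}\label{lem:pair}
Let $A\sim\Ens_n(w)$, $d\in\R$ and $p_0=\Pr(N_d=0)$. For $d<x<x'$, let $p_1(x)$ and $p_2(x,x')$ be the densities for the set of eigenvalues above $d$ to be exactly $\{x\}$ and $\{x,x'\}$. Then
\[
 p_0\,p_2(x,x')\le\frac{x'-x}{4\sqrt{(x-d)(x'-d)}}\;p_1(x)\,p_1(x').
\]
\end{lemma}

\subsection{Hermitian case}

Here $|V|$ is replaced by $V^2$ in (\ref{pdf}), and $\hF_A(x)=\E[N_x]$. By \cite[Theorems 5.2 and 5.4]{Kur}, the limit for the classical ensembles is $\hF_2(s)=\int_s^\infty(\Ai'(x)^2-x\Ai(x)^2)\,\dd x$, and its relative error against $F_{\TW_2}$ is $\Delta_2(s)\sim\frac1{64}s^{-3}\hF_2(s)$. Define $\mathcal F_2(s_0)$ and $R_2(s)$ as above, with Hermitian matrices and $\hF_2$.

\begin{proposition}\label{prop:herm}
For every fixed $s_0$, $\liminf_{s\to\infty}R_2(s)/\Delta_2(s)\ge1/2$.
\end{proposition}

In the Hermitian case we prove neither a matching upper bound nor an analogue of the next section.

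\section{Limit laws when the limit is known on every half-line}\label{sec:whole}

Let $\xi$ have upper tail $F_{\TW_1}$, and put $b_\infty=-\infty$.

\begin{theorem}\label{thm:laws}
{\rm(i)} Let $A_n\sim\Ens_n(w_n)$ with arbitrary weights $w_n$. Suppose that $\hF_{A_n}\to\hF_1$ uniformly on $[s_0,\infty)$ for every $s_0$. Then every subsequence has a further subsequence along which
\[
 \lambda_{\max}(A_n)\to\max(\xi,b_k)\quad\text{in law}
\]
for some $k\in\{1,2,\dots,\infty\}$. In particular, $F_{A_n}(s)\to F_{\TW_1}(s)$ for all $s>b_1$.

{\rm(ii)} For each $k\in\{1,2,\dots,\infty\}$ there is a sequence satisfying the hypothesis of {\rm(i)} with this limit. For $k=1$ it has $F_{A_n}(s)\to1$ for all $s<b_1$.
\end{theorem}

\begin{remark}
In {\rm(ii)}, two eigenvalues are frozen at $b_k$. They change the parity of $N_x$ only for $x$ between them, where it is already almost a fair coin. Convergence on compact sets would not suffice in {\rm(i)}, because a pair could be frozen at a point tending to $+\infty$.
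\end{remark}

The proof of (i) uses an estimate that is uniform in the weight. Let $G_A(z)=\tr(zI-A)^{-1}$.

\begin{lemma}\label{lem:local}
For every $t>0$ there is a constant $C_t$ such that, for all $n$, all weights $w$ and all $z\in\C\setminus\R$,
\[
 \E\exp\Bigl(t\,|\operatorname{Im}z|\,\bigl|G_A(z)-P'(z)/P(z)\bigr|\Bigr)\le C_t,\qquad A\sim\Ens_n(w).
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma \ref{lem:zeros}, Theorem \ref{thm:curves} and Lemma \ref{lem:airy}}

Let $v$ be a complex function such that $|v|$ is a weight, and put
\[
 \Psi_k^v(x)=\frac1{k!}\int_{\R^k}|V(\lambda)|\prod_{j=1}^k\sgn(x-\lambda_j)\,v(\lambda_j)\,\dd\lambda .
\]
Differentiation gives
\begin{equation}\label{Psi-deriv}
 (\Psi_k^v)'(x)=\frac{2v(x)}{(k-1)!}\int_{\R^{k-1}}|V(\lambda)|\prod_{j=1}^{k-1}(x-\lambda_j)\,v(\lambda_j)\,\dd\lambda .
\end{equation}
We also have
\begin{equation}\label{Psi-orth}
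 \int f\,\Psi_k^v\,v\,\dd x=0\qquad(\deg f<k).
\end{equation}
Indeed, $|V(\lambda)|\prod_j\sgn(x-\lambda_j)=V(\lambda)\sgn V(x,\lambda)$. Since $\sgn V(x,\lambda)$ is antisymmetric in all $k+1$ variables, we may antisymmetrize $f(x)V(\lambda)$. This yields a determinant with rows $f(t),t^{k-1},\dots,1$, which vanishes.

\begin{lemma}\label{lem:sign}
Let $H$ be real and absolutely continuous with $H'=\tau w$, where $\tau\ne0$ is a real rational function without real poles. Suppose that $\int fHw\,\dd x=0$ whenever $\deg f<n$. Then $H$ has at least $n$ sign changes, and $\tau$ has at least $n-1$ distinct real zeros. If $H(\pm\infty)=0$, then $\tau$ has at least $n+1$.
\end{lemma}

\begin{proof}
Since $H'=0$ almost everywhere on $\{H=0\}$, the function $Hw$ is not almost everywhere zero. If $H$ had fewer than $n$ sign changes, some $f\neq0$ of degree less than $n$ would satisfy $fH\ge0$, a contradiction. So $H$ alternates in sign at some points $t_0>\dots>t_n$. Its increments over the $n$ intervals between them alternate in sign. If $H(\pm\infty)=0$, the alternation extends to the two outer half-lines.
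\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
The first claim is (\ref{Psi-orth}) with $v=w$. By (\ref{deriv}) and Lemma \ref{lem:sign}, $P$ has $n-1$ distinct real zeros. The function $S_A$ is monotone on each of the $n$ intervals they determine. As it has $n$ sign changes, it changes sign in each interval. Finally, $S_A(\infty)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curves}]
Let $S'=Qw$, where $Q=\prod_j(x-z_j)$ and $w$ is a weight. The polynomials $Q$ and $Q/(x-z_j)$ span those of degree less than $n$, and $\int QSw=\int SS'=0$. Hence (\ref{balance}) is equivalent to $\int fSw=0$ for all $f$ of degree less than $n$. Necessity now follows from Lemma \ref{lem:zeros}.

Conversely, assume (\ref{balance}), and let $A\sim\Ens_n(w)$ and $H=S-S_A$. Then $H(\pm\infty)=0$, and $H'=\tau w$ for a polynomial $\tau$ of degree less than $n$. Lemma \ref{lem:sign} forces $\tau=0$.
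\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:airy}]
For the scaled GOE, $S_A$ and its first two derivatives converge locally uniformly to those of $S_\infty$ \cite[Proposition 5.1 and Theorem 5.2]{Kur}. Here $P$ is a scaled Hermite polynomial, and $z_j\to a_j$ for each $j$ \cite[Theorem 6.32]{Sze}. Since $S_A$ increases to $1$ on $[z_1,\infty)$, the convergence is uniform on half-lines. It gives $|S_\infty|\le1$ and $(-1)^jS_\infty(a_j)\ge0$. Dominated convergence in the last integral of (\ref{L}) carries (\ref{balance}) to the limit. That integral would be positive if $S_\infty(a_j)$ were zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:finite} and Lemma \ref{lem:freeze}}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The conditions (\ref{balance}) are linear in $S^2$, so we can use convexity. Let $U_\infty=S_\infty^2$, fix $K\ge1$ with $b_{K+1}<s_0$, and let $n>K+1$. Let $\mathcal U_n$ be the convex set of Lipschitz functions $U$ such that
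\begin{itemize}
\item $U=U_\infty$ on $[b_{K+1},\infty)$ and near each of $b_{K+1},\dots,b_n$, and $U=1$ near $-\infty$;
\item for $j<n$, $U$ is nondecreasing on $[b_{j+1},a_j]$ and nonincreasing on $[a_j,b_j]$, and $U'(x)=O(|x-a_j|)$ near $a_j$;
\item $U$ is nonincreasing on $(-\infty,b_n]$.
\end{itemize}
Put $\Gamma(U)=(\cL U(a_j))_{1\le j<n}$. It suffices to find $U\in\mathcal U_n$ with $\Gamma(U)=0$. Indeed, let $S=\pm\sqrt U$ be positive near $+\infty$ and change sign at $b_1,\dots,b_n$. Then Theorem \ref{thm:curves} applies with $z_j=a_j$.

We first show that, for large $n$ and each $e\in\{-1,1\}^K$, there is $U_e\in\mathcal U_n$ with
\begin{equation}\label{signs}
 \sgn\Gamma_j(U_e)=e_j\quad(j\le K),\qquad \Gamma_j(U_e)>0\quad(K<j<n).
\end{equation}
Fix $x_0\in(a_{K+1},b_{K+1})$. The numbers $u_j=1/(a_j-x_0)$ are bounded and distinct, positive for $j\le K$ and negative for $j>K$. Choose a polynomial $p$ that is positive on $(-\infty,0]$ and has $\sgn p(u_j)=e_j$ for $j\le K$.

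The $k$th derivative of $(x-a_j)^{-2}$ at $x_0$ is $(k+1)!\,u_j^{k+2}$. So some finite combination of derivatives of $\delta_{x_0}$ maps $(x-a_j)^{-2}$ to $u_j^2p(u_j)$ for all $j$. Near $x_0$, the functions $u_j^{-2}(x-a_j)^{-2}$ are bounded in every $C^k$, uniformly in $j$. Mollifying the combination therefore gives $\eta\in C_c^\infty(a_{K+1},b_{K+1})$ such that $\cL\eta(a_j)=\int\eta(x)(x-a_j)^{-2}\dd x$ has the sign of $p(u_j)$ for every $j\ge1$. After multiplying $\eta$ by a small positive constant, $U_\infty+\eta$ is still decreasing on $(a_{K+1},b_{K+1})$.

Let $U_n=U_\infty$ on $[a_n,\infty)$, and $U_n(x)=\min\{1,U_\infty(a_n)+2(a_n-x)\}$ for $x<a_n$. Since $|U_\infty'|\le2$, we have $0\le U_n-U_\infty\le1$. Lemma \ref{lem:airy} gives
\[
 0\le\cL U_n(a_j)\le\frac1{a_j-a_n}\qquad(j<n).
\]
Thus $U_e=U_n+\eta$ satisfies (\ref{signs}) for all large $n$.

Suppose now that the convex set $\Gamma(\mathcal U_n)\subset\R^{n-1}$ omits $0$. Then there is $c\ne0$ with $c\cdot\Gamma(U)\le0$ for all $U\in\mathcal U_n$. Let $\theta\in C_c^\infty$ be even, nonincreasing on $[0,\infty)$, and equal to $1$ near $0$. For $K<j<n$ and small $\eps$, the function $U_n+\theta((\cdot-a_j)/\eps)$ lies in $\mathcal U_n$. As $\eps\to0$, its $\Gamma_j$ tends to $-\infty$ and its other coordinates stay bounded. Hence $c_j\ge0$ for $j>K$. Choosing $e$ with $e_jc_j\ge0$ for $j\le K$ gives $c\cdot\Gamma(U_e)>0$, a contradiction.
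\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
At a cost of $\eps/2$ in total variation, assume that $w$ vanishes near $c$. Put $\tilde w(x)=w(x)/|x-c|+\delta^{-3/2}\1(|x-c|<\delta)$ and let $\delta\to0$. Configurations with $j$ points in $(c-\delta,c+\delta)$ have unnormalized mass of order at most $\delta^{-j/2+j(j-1)/2}$. This is $O(1)$ for $j\ne1$, whereas the mass for $j=1$ is of exact order $\delta^{-1/2}$. For $j=1$, the additional point $y$ interacts with the others through $\prod_i|\lambda_i-y|/|\lambda_i-c|$, which tends to $1$ uniformly.
\end{proof}

\subsection{Superposition of two independent spectra}\label{subsec:two}

Let $\Lambda$ and $\tilde\Lambda$ be the spectra of two independent $\Ens_n(w)$ matrices. Let $Y=\Lambda\cup\tilde\Lambda$ and $r(z)=\prod_{y\in Y}(z-y)$. Given $Y$, the probability that $\Lambda$ is the $n$-subset $I$ is proportional to
\[
 |V(I)V(Y\setminus I)|=|V(Y)|\,V(I)^2\prod_{y\in I}|r'(y)|^{-1}.
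\]
This is the usual particle--hole identity; cf.\ \cite{Bor}. So, given $Y$, the set $\Lambda$ is a discrete orthogonal polynomial ensemble. It is determinantal, and its kernel $K$ is the orthogonal projection of $\ell^2(Y)$ onto $\{p/\sqrt{|r'|}:\deg p<n\}$.

If $f$ is a rational function of degree $j$, finite on $Y$ and at $\infty$, then
\begin{equation}\label{rank}
 \operatorname{rank}\,(1-K)fK\le j,
\end{equation}
because $fp$ is a polynomial of degree less than $n$ whenever the denominator of $f$ divides $p$.

\begin{lemma}\label{lem:two}
The correlation functions of $\Ens_n(w)$ satisfy $\rho_k(x_1,\dots,x_k)\le\prod_i\rho_1(x_i)$. Also, $\E|G_A(z)-\E G_A(z)|^2\le2/|\operatorname{Im}z|^2$.
\end{lemma}

The first statement can also be deduced from Purbhoo's theorem \cite{Pur}. The second is standard for Hermitian ensembles; see \cite{BD}.

\begin{proof}
By symmetry $K(y,y)=1/2$. By Fischer's inequality, given $Y$ and $y_1,\dots,y_{k-1}\in\Lambda$, a further point $y_k\in Y$ is at least as likely to lie in $\tilde\Lambda$ as in $\Lambda$. Summing over the points and taking expectations gives $\rho_k\le\rho_{k-1}\otimes\rho_1$.

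Let $f(y)=1/(z-y)$. The conditional variance of $\sum_\Lambda f$ is $\|(1-K)fK\|_{\mathrm{HS}}^2$, which is at most $|\operatorname{Im}z|^{-2}$ by (\ref{rank}). The conditional mean is $\frac12\sum_Yf$. Hence $\E|\sum_\Lambda f-\sum_{\tilde\Lambda}f|^2\le4|\operatorname{Im}z|^{-2}$.
\end{proof}

Let $m(t)=\E[N_t]$. Since $N-N(N-1)\le\1(N\text{ is odd})\le N$, the lemma gives $m-m^2\le\hF_A\le m$. If $\hF_A<1/4$ on $[d,\infty)$, then $m<1/2$ there by continuity, and so
\begin{equation}\label{mean}
 \hF_A\le m\le\hF_A+4\hF_A^2\qquad\text{on }[d,\infty).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
We may assume $n\ge2$ and $p_0>0$. We use the polynomial identity
\begin{equation}\label{FR}
 \sum_{I\subset\{1,\dots,2n\},\ |I|=n}V(y_I)V(y_{I^c})=2^nV(y_1,y_3,\dots)V(y_2,y_4,\dots)
\end{equation}
of Forrester and Rains \cite[Lemma 4.1]{FR}, which goes back to Gunson. Take $y=(x',x,t_1,\dots,t_{2n-2})$ with $d>t_1>\dots>t_{2n-2}$. Let $\Sigma_0$ be the sum of the terms in which $x$ and $x'$ lie in the same factor, and $\Sigma_1$ the sum of the others. Integrated over $t$ against $w(x)w(x')\prod_iw(t_i)$, they give $p_0p_2(x,x')$ and $p_1(x)p_1(x')$, up to a common constant.

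Interchanging $x$ and $x'$ changes the sign of $\Sigma_0$ and fixes $\Sigma_1$. Hence (\ref{FR}) gives
\[
 \Sigma_1\pm\Sigma_0=De^{\pm Z},\qquad D=2^nV(t_1,t_3,\dots)V(t_2,t_4,\dots)\prod_i\sqrt{(x-t_i)(x'-t_i)},
\]
where, with $\ell(t)=\frac12\log\frac{x'-t}{x-t}$,
\[
 Z=\sum_i(-1)^{i-1}\ell(t_i)=\int_{-\infty}^d\1\bigl(\#\{i:t_i>t\}\text{ is odd}\bigr)\,\dd\ell(t)\in[0,\ell(d)].
\]
Give $t$ the density proportional to $D\prod_iw(t_i)$. By (\ref{FR}) again, $t$ is the union of two independent, identically distributed spectra of size $n-1$. A sum of two such counts is odd with probability at most $1/2$, so $\E Z\le\ell(d)/2$. By convexity of $\sinh$ on $[0,\infty)$, the ratio of the two integrals is
\[
 \frac{\E\sinh Z}{\E\cosh Z}\le\frac12\sinh\ell(d)=\frac{x'-x}{4\sqrt{(x-d)(x'-d)}} .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:minimax} and Proposition \ref{prop:herm}}

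\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The asymptotic form of $\hF_1$ gives
\begin{equation}\label{gap}
 \frac14\iint_{s<x<x'}(x'-x)\Ai(x)\Ai(x')\,\dd x\,\dd x'
 =\int_s^\infty\hF_1(t)\bigl(\hF_1(s)-\hF_1(t)\bigr)\dd t\sim\frac{\hF_1(s)^2}{2\sqrt s}.
\end{equation}

(I) Lower bound. Fix a matrix $A$ of size $n$ from Theorem \ref{thm:finite}. Freeze more and more eigenvalues at $s_0-1$, with total error tending to zero. This shows that $F_A\in\mathcal F_1(s_0)$. By Lemma \ref{lem:airy}, also $F_{\TW_1}\in\mathcal F_1(s_0)$.

For $x,x'\ge1$, (\ref{pdf}) gives $\rho_2(x,x')\le C|x-x'|(xx')^{n-2}w(x)w(x')$. Moreover $w(x)\le x^{1-n}\Ai(x)$ for large $x$. By (\ref{gap}),
\[
 0\le F_A(s)-\hF_1(s)\le\Pr(N_s\ge2)=O\bigl(s^{-5/2}\hF_1(s)^2\bigr).
\]
Comparing this with (\ref{Delta}), we obtain
\[
 R_1(s)\ge\frac{F_{\TW_1}(s)-F_A(s)}{F_{\TW_1}(s)+F_A(s)}\sim\frac12|\Delta_1(s)| .
\]

(II) Upper bound. Let $s$ be large, $d=\sqrt s$, and let $A$ be any matrix with $\hF_A<1/4$ on $[d,\infty)$. If $N_s\ge2$, then $N_{2s}\ge1$, or $N_d\ge3$, or there are exactly two eigenvalues above $d$ and both lie in $(s,2s]$. Lemmas \ref{lem:two} and \ref{lem:pair}, with $p_1\le\rho_1$ and $p_0\ge1-m(d)$, give
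\[
 \Pr(N_s\ge2)\le m(2s)+m(s)^2m(d)+\frac{\int_s^{2s}m(t)(m(s)-m(t))\,\dd t}{4(s-d)(1-m(d))}.
\]
Apply this along a sequence defining $F\in\mathcal F_1(s_0)$, and use (\ref{mean}). In the limit, the first two terms are $o(s^{-3/2}\hF_1(s)^2)$. Replacing $m$ by $\hF_1$ in the integral costs $O(s\hF_1(s)^3)$. By (\ref{gap}),
\[
 0\le F(s)-\hF_1(s)\le\bigl(\tfrac18+o(1)\bigr)s^{-3/2}\hF_1(s)^2
\]
uniformly in $F\in\mathcal F_1(s_0)$. The stated value of $p$ is asymptotically the midpoint of this range for $F(s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:herm}]
Extend $\rho=-\hF_2'$ from $[s_0,\infty)$ to a bounded nonnegative function that vanishes near $-\infty$ and has integer mass $n\ge2$. Let $u(x)=(1,x,\dots,x^{n-1})^\top$. As for Tyler's scatter estimator \cite{Tyl}, minimize $\int\log(u^\top Hu)\,\rho\,\dd x$ over positive definite $H$ with $\det H=1$.

For unit vectors $e$, the integral $\int\log(e^\top u)^2\rho\,\dd x$ is bounded below, as one sees by factoring the polynomial $e^\top u$. The objective is thus at least $n\log\|H\|-C$, and a minimizer exists. With $w=\rho/(u^\top Hu)$, the Lagrange condition is $\int uu^\top w\,\dd x=cH^{-1}$. Multiplying by $H$ and taking traces gives $c=1$. So $u^\top Hu$ is the diagonal of the Christoffel--Darboux kernel of $w$, and the Hermitian ensemble of size $n$ with weight $w$ has $\rho_1=\rho$.

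For this ensemble $\hF_A=\hF_2$ on $[s_0,\infty)$. For $x,x'\ge1$ we have $\rho_2(x,x')\le C(x-x')^2(xx')^{-2}\rho(x)\rho(x')$. Hence
\[
 0\le\hF_2(s)-F_A(s)\le\E[N_s(N_s-1)]=O\bigl(s^{-4}\hF_2(s)^2\bigr).
\]
Lemma \ref{lem:freeze} holds here with $w/|x-c|^2$ in its proof. The Gaussian unitary ensemble gives $F_{\TW_2}\in\mathcal F_2(s_0)$, the convergence of its EEC being uniform by monotonicity. We conclude as in (I) above.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

By conjugation and an affine change of variable, take $z=\ii$. Tilting $\Ens_n(w)$ by a bounded real linear statistic only changes the weight. So if such a statistic has variance at most $\sigma^2$ for every weight, its centered logarithmic moment generating function is at most $\sigma^2t^2/2$. By Lemma \ref{lem:two}, this applies to the real and imaginary parts of $G_A(\ii)$. It remains to bound
\[
 \E G_A(\ii)-\frac{P'(\ii)}{P(\ii)}=\frac{f'(\ii)}{f(\ii)},\qquad
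 f=\frac\Phi P,\quad\Phi(u)=\E\biggl[\frac{\det(uI-A)}{\det(\ii I-A)}\biggr].
\]

We have $\Phi(u)=\E e^{L}$, where the linear statistic $L=\int_\ii^uG_A$ has variance at most $8|u-\ii|^2$ for $|u-\ii|\le1/2$. Hence there is an absolute constant $r\in(0,1/6)$ such that $\E|e^{L-\E L}-1|\le1/2$ for $|u-\ii|\le3r$. On this disc $\Phi\ne0$ and $|\Phi(\bar u)|\le\E|e^L|\le3|\Phi(u)|$. Thus $f\ne0$ and $|f^*|\le3|f|$ there, where $f^*(u)=\overline{f(\bar u)}$.

For $c\in\{1,\ii\}$, consider the real rational function
\[
 h_c(u)=\frac{cf(u)}{u-\ii}+\frac{\bar cf^*(u)}{u+\ii}.
\]
Its only pole in the upper half-plane is $\ii$. We claim that it takes each real value $t$ at most once there. Let $\Psi=\Psi_{n+1}^v$ with $v(x)=w(x)/(\ii-x)$. By (\ref{Psi-orth}), $\int p\Psi w\,\dd x=0$ when $\deg p<n$. By (\ref{Psi-deriv}), $\Psi'$ is a real multiple of $\Phi w/(x-\ii)$. So, for $\tau=(h_c-t)P$, the function $\tau w$ is the derivative of a real combination of $\operatorname{Re}\Psi$, $\operatorname{Im}\Psi$ and $S_A$. By Lemma \ref{lem:sign}, the real polynomial $(1+x^2)\tau$, of degree at most $n+1$, has at least $n-1$ real zeros. The claim follows.

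Let $M=\max_{|u-\ii|=r}|f|$. The functions $h_c/M$ are uniformly bounded on $r/2\le|u-\ii|\le r$. They are also uniformly bounded on $|u-\ii|=2r$. To see this, take any sequence of them, and pass to a subsequence along which the points with values $0$ and $1$ converge on the sphere or are absent. Away from $\ii$ and these at most two limit points, Montel's theorem gives a locally uniformly convergent subsequence. Its limit is finite because of the bound on the annulus. The maximum principle covers the limit points other than $\ii$.

Since $2f=(u-\ii)(h_1-\ii h_\ii)$, we get $|f|\le CM$ on $|u-\ii|\le2r$ with an absolute constant $C$. The nonnegative harmonic function $\log(CM/|f|)$ equals $\log C$ at a point of $|u-\ii|=r$. Harnack's inequality bounds its gradient at $\ii$, whose length is $|f'(\ii)/f(\ii)|$.\qed

\subsection{Proof of Theorem \ref{thm:laws}}

For (ii), the GOE gives $k=\infty$. For finite $k$, let $B$ be the scaled GOE of size $n-2$, and apply Lemma \ref{lem:freeze} twice with $c=b_k$ and $\eps=1/n$. The resulting $A_n$ has $\lambda_{\max}(A_n)\to\max(\xi,b_k)$ in law, and
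\[
 \sup_\R|S_{A_n}-S_B|\le\frac4n+2\sup_{|x-b_k|\le1/n}|S_B(x)|\to0 .
\]

We now prove (i). Write $S_n$ and $P_n$ for the functions attached to $A_n$, and let $\cB=\{b_1,b_2,\dots\}$. In area integrals, $y=\operatorname{Im}z$.

\medskip
(I) Zeros and weights.
By Lemma \ref{lem:zeros}, $S_n$ vanishes between any two zeros of $P_n$, and it is negative at the largest. So, for large $n$, $P_n$ has no zero in $[b_1+\delta,\infty)$ and at most one in a given compact subinterval of $(b_{j+1},b_j)$. It has a zero $a_{j,n}\to a_j$, since $S_\infty$ is not monotone near $a_j$. Let $M_{k,n}$ be the number of zeros strictly between $a_{k,n}$ and $a_{k-1,n}$, where $a_{0,n}=\infty$. These zeros tend to $b_k$. Their number may be unbounded, but it is even, because $S_n(a_{k,n})$ has sign $(-1)^k$.

Let $W$ be a finite union of compact intervals, disjoint from $\cB$, with no $a_j$ as an endpoint. Then
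\begin{equation}\label{flat}
 \frac{|S_n'(x)|\,\dd x}{\prod_{a_j\in W}|x-a_{j,n}|}\to\frac{|\Ai(x)|\,\dd x}{\prod_{a_j\in W}|x-a_j|}\qquad\text{weakly on }W .
\end{equation}
Away from the $a_j$, this follows from monotonicity and convergence of $S_n$. To exclude an atom at $a_j$, use (\ref{balance}):
\[
 \int_{|x-a_j|<\delta}\frac{(S_n^2)'}{x-a_{j,n}}\,\dd x
 =-\int_{|x-a_j|>\delta}\frac{(S_n^2)'}{x-a_{j,n}}\,\dd x
 \to\int_{|x-a_j|<\delta}\frac{(S_\infty^2)'}{x-a_j}\,\dd x=O(\delta).
\]
The limit is obtained by integration by parts, dominated convergence and Lemma \ref{lem:airy}. The integrand on the left has constant sign, and $|S_n|$ is bounded below near $a_j$. This proves (\ref{flat}).

\medskip
(II) A limiting characteristic function.
Let $g_n=G_{A_n}-P_n'/P_n$. It is the Stieltjes transform of the signed measure $\mu_n$ that counts eigenvalues minus zeros of $P_n$. Equip the holomorphic functions on $\C\setminus\R$ with the seminorms $\int_{|z|<R}|y||g|$. By Lemma \ref{lem:local}, $\E\int_{|z|<R}|y|^{1/2}|g_n|$ is bounded, so $(g_n)$ is tight by Montel's theorem. By (\ref{mean}), $\max(\lambda_{\max}(A_n),0)$ is also tight.

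Passing to a subsequence and using Skorokhod's theorem, assume that both converge almost surely, with $g_n\to g$. The bound of Lemma \ref{lem:local} holds for $g$ by Fatou's lemma. Assume also that each $M_{k,n}$ is eventually zero or eventually positive.

We use two standard facts. First, let $\phi\in C_c^\infty$ be supported in an interval $J$ of length $\ell$. The Helffer--Sj\"ostrand formula writes $\mu_n(\phi)$ as the integral of $g_n$ over $J\times[-\ell,\ell]$ against a function bounded by $C|y|\|\phi''\|_\infty$. Hence $\mu_n$ converges to a distribution $\mu$, and
\begin{equation}\label{HS}
 \|\mu(\phi)\|_{L^p}\le C_p\,\ell^2\|\phi''\|_\infty\qquad(1\le p<\infty).
\end{equation}
Second, if $h$ is holomorphic on $|z-z_0|<r$, subharmonicity of $|h|^{1/3}$ and H\"older's inequality give
\begin{equation}\label{mv}
 |h(z_0)|\le Cr^{-3}\int_{|z-z_0|<r}|y||h| .
\end{equation}

By (I), the eigenvalues converge vaguely on $\R\setminus\cB$ to a configuration $X$, which is bounded above. Let $\theta$ be the bump function used for Theorem \ref{thm:finite}. Apply (\ref{HS}) to $\theta((\cdot-b_k)/\delta)$ and $\theta((\cdot-b_k)/\eps)$, subtract, and let $\eps\to0$. This shows that $X$ has finitely many points near $b_k$. By (\ref{mv}), $g_n\to g$ locally uniformly on $\C\setminus(X\cup\cB\cup\{a_j\})$.

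We have $\E\int_{|z-b_k|<2\eps}|y||g|\le C\eps^2$. By Fatou's lemma and (\ref{mv}), $\eps\max_{|z-b_k|=\eps}|g|$ stays bounded along a random sequence $\eps\to0$. So $g$ has at most a simple pole at $b_k$. By contour integration its residue $q_k$ is an integer, and for large $n$ exactly $M_{k,n}+q_k$ eigenvalues belong to the group tending to $b_k$.

Consequently $G=g+\Ai'/\Ai$ equals $\zeta'/\zeta$ for a real meromorphic function $\zeta$, with zeros at $X$ and order $q_k$ at $b_k$. We normalize $\zeta$, and all functions obtained from it by removing zeros, to have modulus $1$ at $\ii$ and to be positive near $+\infty$. Our main task is to prove that every $q_k$ vanishes.

\medskip
(III) Conditional laws.
Let $W$ be as in (I), with endpoints that almost surely avoid $X$; this excludes only countably many endpoints. Let $\zeta_W$ be $\zeta$ with its zeros in $W$ removed. Given $\zeta_W$ and $\#(X\cap W)=m$, the points of $X\cap W$ have density proportional to
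\begin{equation}\label{gibbs}
 |V(t_1,\dots,t_m)|\prod_{i=1}^m|\zeta_W(t_i)|,\qquad t\in W^m .
\end{equation}
Indeed, for $A_n$ the corresponding conditional law has the form (\ref{pdf}) on $W$, with weight $|S_n'(x)|\prod_{\lambda_i\notin W}|x-\lambda_i|/|P_n(x)|$. By (\ref{flat}) and the convergence of $g_n$, a constant multiple of this weight converges weakly to $|\zeta_W(x)|\,\dd x$, almost surely. The conditioning variables also converge almost surely. Testing against bounded continuous functions gives (\ref{gibbs}).

In particular, $X$ is simple and contains no fixed point with positive probability. Since the $M_{k,n}$ are even,
\begin{equation}\label{sign}
 \E[\sgn\zeta(x)]=S_\infty(x)\qquad(x\notin\cB).
\end{equation}

The configuration $X$ is almost surely nonempty. Indeed, $\rho_1\ge|S_n'|/2$, and by Lemma \ref{lem:two} the variance of the number of eigenvalues in $W$ is at most its mean. So $\Pr(X=\emptyset)\le2/\int_W|\Ai|$, which can be made arbitrarily small.

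It follows that $q_k\ge0$. To see this, let $W_\delta$ be a large interval containing $b_k$, with the $\delta$-neighborhoods of $\cB$ removed. For small $\delta$, neither $\zeta_{W_\delta}$ nor $X\cap W_\delta$ depends on $\delta$. If $q_k<0$ and $X\cap W_\delta\ne\emptyset$, the integral of (\ref{gibbs}) diverges as $\delta\to0$. The conditional probability that all these points lie in a fixed $W_{\delta_0}$ then tends to zero. Letting $\delta_0\to0$ and enlarging the interval gives $\Pr(q_k<0)=0$. Thus $\zeta$ is entire.

\medskip
(IV) Location of the zeros.
Let $x_1\ge x_2\ge\cdots$ be the zeros of $\zeta$. Recall that $|a_j|\asymp j^{2/3}$ and $a_j-a_{j+1}\asymp j^{-1/3}$. By a dyadic decomposition, there is $0\le\phi_j\le1$, equal to $1$ on $[a_j,|a_j|]$ and supported in $(a_{j+1},2|a_j|)$, which is a sum of $O(\log j)$ functions with $\ell^2\|\phi''\|_\infty=O(1)$. By (\ref{HS}) with $p=12$ and the Borel--Cantelli lemma,
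\[
 \mu(\phi_j)=\sum_l\phi_j(x_l)-j=O(j^{1/6})\quad\text{almost surely}.
\]
Hence $D(t)=\#\{x_l>t\}-\#\{a_l>t\}=O((1+|t|)^{1/4})$, and
\begin{equation}\label{rigid}
 x_j-a_j\to0\quad\text{almost surely}.
\end{equation}

The function $h(z)=g(z)-\int D(t)(z-t)^{-2}\dd t$ is entire. The subtracted integral is $O((1+|z|)^{1/4}/|y|)$, and $\E\int_{|z|<R}|y||g|\le CR^2$. So $R^{-3}\int_{|z|<R}|y||h|\to0$ along a sequence $R\to\infty$, and $h=0$ by (\ref{mv}). With the Hadamard product of $\Ai$, this gives
\begin{equation}\label{series}
 G(z)=\frac{\Ai'(0)}{\Ai(0)}+\sum_j\Bigl(\frac1{z-x_j}+\frac1{a_j}\Bigr).
\end{equation}

\medskip
(V) Removing one zero.
Let $\zeta_x$ be $\zeta$ with one zero at $x$ removed. By (\ref{gibbs}), there is a measure $\cQ$ on normalized entire functions such that, for measurable $H\ge0$,
\begin{equation}\label{campbell}
 \E\sum_{x\in X}H(x,\zeta_x)=\iint H(x,\omega)\,|\omega(x)|\,\dd x\,\cQ(\dd\omega).
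\end{equation}
Let $J$ be a compact interval, $x\in X\cap J$, $\omega=\zeta_x$ and $T=1+|G(\ii)|$. By (\ref{series}), $\sum_j(1+x_j^2)^{-1}\le T$, and $|\omega'/\omega|\le CT$ on bounded parts of $\R+\ii$. So $|\log|\omega(t+\ii)||\le CT$ on $J$. Also
\[
 0\le\log\Bigl|\frac{\omega(t+\ii)}{\omega(t)}\Bigr|\le\frac12\sum_j\log\bigl(1+(t-x_j)^{-2}\bigr),
\]
and the right side has integral at most $CT$ over $J$. Thus $\sup_J|\omega|\le e^{CT}$, and $\int_J|\omega|\ge e^{-CT}$ by Jensen's inequality. Since $\#(X\cap J)\le CT$ and $T$ has all exponential moments, (\ref{campbell}) gives $\int(1+\sup_J|\omega|)\,\cQ(\dd\omega)<\infty$.

At $x\in X$, the function $\sgn\zeta$ jumps by $2\sgn\zeta_x(x)$. Hence (\ref{sign}) and (\ref{campbell}) give
\begin{equation}\label{airy}
 \int\omega(x)\,\cQ(\dd\omega)=\frac12\Ai(x)
\end{equation}
for almost every $x$. By dominated convergence it holds for every $x$, including the points of $\cB$.

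\medskip
(VI) Vanishing of $q_k$.
Write $b=b_k$ and $q=q_k$. Since $\Ai(b)\ne0$, (\ref{airy}) shows that $\cQ(\omega(b)\ne0)>0$. By (\ref{campbell}), $\Pr(q=0)>0$. From now on, tildes denote an independent copy of the whole sequence.

We first show that $|q-\tilde q|\le1$. Use the notation of Section \ref{subsec:two}, and suppose that $Y$ has no point with $\eps<|x-b|<\delta$, where $\kappa=\sqrt{\eps/\delta}\le1/2$. Let $I=[b-\eps,b+\eps]$. Given $Y$, the count $\#(\Lambda\cap I)$ is distributed as a sum of independent Bernoulli variables, whose parameters $p_i$ are the eigenvalues of $K\1_IK$ \cite[Theorem 7]{HKPV}. The singular values of $(1-K)\1_IK$ are $\sqrt{p_i(1-p_i)}$; arrange them in decreasing order.

We bound them by rational approximation, as in \cite{BT}. On $Y$, the function $(1+((x-b)/\sqrt{\eps\delta})^j)^{-1}$ is within $2\kappa^j$ of $\1_I$. By (\ref{rank}), the $(j+1)$th singular value is at most $2\kappa^j$. Hence $\sum_{i\ge2}\min(p_i,1-p_i)=O(\eps/\delta)$. Except with conditional probability $O(\eps/\delta)$, the count therefore takes one of two adjacent values determined by $Y$. The same two values serve for $\tilde\Lambda$. Letting $n\to\infty$, then $\eps\to0$, then $\delta\to0$ gives $|q-\tilde q|\le1$. As $q\ge0$ and $\Pr(q=0)>0$, we conclude that $q\in\{0,1\}$.

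We next show that, for some constant $t\ge0$,
\begin{equation}\label{atom}
 \Pr(q=1,\ \zeta_b\in\dd\omega)=t\,|\omega(b)|\,\cQ(\dd\omega).
\end{equation}
Let $J=[b-\delta,b+\delta]$ contain no $a_j$. On the event that both spectra have exactly $M_{k,n}+1$ points in $J$, exchange their parts in $J$. This involution multiplies the joint density by
\[
 \mathcal R_n=\frac{\prod_{\lambda\in\Lambda\cap J}|h_n(\lambda)|}{\prod_{\lambda\in\tilde\Lambda\cap J}|h_n(\lambda)|},\qquad
 h_n(z)=\frac{\prod_{\lambda\in\tilde\Lambda\setminus J}(z-\lambda)}{\prod_{\lambda\in\Lambda\setminus J}(z-\lambda)} .
\]
It therefore preserves the finite measure $\min(1,\mathcal R_n)\,\dd\Pr$ on that event. In the limit, the event says that $\zeta$ and $\tilde\zeta$ each have exactly one zero in $J$. Call these zeros $x$ and $\tilde x$, and put $\omega=\zeta_x$, $\tilde\omega=\tilde\zeta_{\tilde x}$. The parts of $g_n$ with poles inside and outside $J$ converge separately, by Cauchy's formula. So the exchange converges to the interchange of $x$ and $\tilde x$, and
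\[
 \log\mathcal R_n=\frac1{2\pi\ii}\oint_{|z-b|=\delta}\log\frac{h_n(z)}{h_n(b)}\,(g_n-\tilde g_n)(z)\,\dd z
 \to\log\Bigl|\frac{\tilde\omega(x)\,\omega(\tilde x)}{\omega(x)\,\tilde\omega(\tilde x)}\Bigr| .
\]

Let $\nu$ be the law of $(x,\omega)$, restricted to the event of exactly one zero in $J$ and divided by $|\omega(x)|$. The invariance passes to the limit, and says that $\nu\otimes\nu$ is invariant under the interchange of $x$ and $\tilde x$. By (\ref{campbell}), $\nu=\dd x\otimes\cQ_\delta$ on $\{x\ne b\}$, where $\cQ_\delta$ is the restriction of $\cQ$ to functions without zeros in $J$. For small $\delta$ this restriction is nonzero. Hence the part of $\nu$ on $\{x=b\}$ is $t\,\delta_b\otimes\cQ_\delta$. The constant $t$ does not depend on $\delta$, and $\delta\to0$ gives (\ref{atom}).

Finally, $S_\infty$ has no jump at $b$. By (\ref{sign}), (\ref{atom}) and (\ref{airy}),
\[
 0=2\,\E[\sgn\zeta_b(b);\,q=1]=2t\int\omega(b)\,\cQ(\dd\omega)=t\,\Ai(b).
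\]
So $t=0$, and $q=0$ almost surely. Thus $X=\{x_1>x_2>\cdots\}$.

\medskip
(VII) The law of $x_1$.
We show that (\ref{gibbs}), (\ref{rigid}) and (\ref{series}) determine this law. The argument is a static counterpart of the coupling in \cite{HZ}. It uses the known log-supermodularity of the ordered log-gas; see \cite{BKM}.

Let $W$ increase to $(s,\infty)\setminus\cB$ in (\ref{gibbs}), for all $s$ in a countable dense set. We find that, given $(x_j)_{j>N}$, the first $N$ points have density proportional to
\[
 \prod_{i<j\le N}(x_i-x_j)_+\prod_{i\le N}v(x_i).
\]
Here $v=0$ on $(-\infty,x_{N+1}]$, and for $x>x_{N+1}$ (\ref{series}) gives
\[
 \frac{v'(x)}{v(x)}=\frac{\Ai'(0)}{\Ai(0)}+\sum_{j\le N}\frac1{a_j}+\sum_{j>N}\Bigl(\frac1{x-x_j}+\frac1{a_j}\Bigr).
\]
Let $(x_j^\circ)$ be an independent limit obtained in the same way from the scaled GOE, with function $v^\circ$. For the GOE every $M_{k,n}$ is eventually zero, because $z_j\to a_j$. So $x_1^\circ$ has the law of $\xi$.

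Fix $\eps>0$. On the event that $|x_j-x_j^\circ|\le\eps$ for all $j>N$, the ratio $v^\circ(x-\eps)/v(x)$ is nondecreasing on $(x_{N+1},\infty)$. Since $t\mapsto t_+$ is log-concave, the conditional densities $f$ of $(x_i)_{i\le N}$ and $f^\circ$ of $(x_i^\circ+\eps)_{i\le N}$ then satisfy
\[
 f(u)f^\circ(u')\le f(u\wedge u')f^\circ(u\vee u')\qquad(u,u'\in\R^N).
\]
By the Holley--Preston theorem \cite[Theorem 2.2]{KR}, this inequality implies that $f^\circ$ dominates $f$ stochastically. By (\ref{rigid}), the event has probability tending to one as $N\to\infty$. Hence $\Pr(x_1>s)\le\Pr(x_1^\circ+\eps>s)$. Interchanging the two processes and letting $\eps\to0$ shows that $x_1$ has the law of $\xi$.

Let $k$ be the least index for which $M_{k,n}$ is eventually positive, with $k=\infty$ if there is none. By (II) and (VI), $\lambda_{\max}(A_n)\to\max(x_1,b_k)$ almost surely along the subsequence. This proves (i).\qed

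\end{document}
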